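# The Power of Overcomplete Transformations in Convolutionally Low-Rank Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-Based Convolution Nuclear Norm Minimization (LbCNNM) forecasts a series by minimizing the convolution nuclear norm of an orthonormal transform of it. Its known guarantee needs a load parameter $\lambda$, roughly coherence times rank times horizon over transform size, to stay below $1/4$. Liu left open whether highly overcomplete transformations can overcome this coherence issue. We show that they can, and we determine the cost. Any learnt transformation with $q_0$ rows, of any load, can be enlarged so that all its low-rank series are forecast exactly, provided that an identifiability constant $\kappa_0$ is finite. Up to logarithms, $\kappa_0^2q_0^{O(1+\lambda)}$ rows suffice, and $q_0^{\Omega(\lambda)}$ rows can be necessary. For series of length $m$ and convolution rank $r\le m^{1-\delta}$, the longest horizon attainable with kernel size $k\ge 3m$ has order $\min\{m,(m/r)\log k\}$. By contrast, no norm exceeds order $m/r$ under arbitrary sampling. Finally, LbCNNM can combine finitely many linear models exactly if and only if the past determines the future on their union.

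**Index Terms:** compressed sensing, time series forecasting, overcomplete dictionaries, coherence, model combination.

## 1 Introduction

Time series forecasting asks for the last $h$ entries of a vector $\mathbf y\in\mathbb R^m$, given the entries in $\Omega=\{1,\dots,m-h\}$. Liu and Zhang [1] treated this as a compressed sensing problem. Their method, Convolution Nuclear Norm Minimization (CNNM), is exact on incoherent series of convolution rank $r$ up to a horizon of order $m/r$.

To handle trends and dynamics, Liu [2] inserted a learnt matrix $A\in\mathbb R^{q\times m}$ that is orthonormal, i.e., $A^TA=\mathtt I$. The resulting program, LbCNNM, is
$$\min_{\mathbf x\in\mathbb R^m}\|\mathcal A_k(A\mathbf x)\|_*\quad\text{s.t.}\quad\|\mathcal P_\Omega(\mathbf x-\hat{\mathbf y})\|_2\le\epsilon. \tag{1}$$
Here $\mathcal A_k$ forms the convolution matrix with kernel size $k\le q$, and the observation obeys $\|\mathcal P_\Omega(\hat{\mathbf y}-\mathbf y)\|_2\le\epsilon$. Theorem 3.1 of [2] asserts exact recovery for $\epsilon=0$ when
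$$h<\frac{k}{4\mu r}, \tag{2}$$
where $r$ is the rank of $\mathcal A_k(A\mathbf y)$ and $\mu$ is a coherence parameter. The method has since been extended to interval forecasts [3]. To our knowledge, no guarantee beyond the order of (2) is available.

Condition (2) suggests taking $q$ and $k$ large. As observed in [2], however, $\mu$ tends to grow with $q$ and cancel the gain. That paper singles this out as the central difficulty of overcomplete dictionary learning, leaves it open, and works with $q=2m$.

**Problem 1.1 (Power of Overcompleteness).** Which families of series can LbCNNM forecast exactly with a suitable $A$, how far ahead, and with how many rows?

We answer this with matching upper and lower bounds. The main idea is that a transformation need not make the series low-rank in order to help. An extra Fourier coefficient of $A\mathbf x$ can hold the error of a linear forecast in its real part, and a large multiple of that forecaster's residual on the past in its imaginary part. Its modulus then enforces the forecast if the forecaster fits the past, and is almost constant otherwise. The contributions are as follows.

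- **The cost of coherence.** Any violation of (2) can be repaired by overcompleteness, under an identifiability condition. The number of rows is polynomial, with degree proportional to the load. This degree is optimal up to a constant (Theorems 3.1 and 3.2).
- **The maximum horizon.** For series of convolution rank $r$, the best transformation reaches a horizon of order $\min\{m,(m/r)\log k\}$. No norm gains the logarithm under arbitrary sampling (Theorems 3.3 and 3.4).
- **Model combination.** Every identifiable family of $N$ linear models is forecast exactly by one transformation, of size polynomial in $N$, $m$ and a condition number (Theorem 3.5). In [2], model combination was supported by experiments.

The scale $m/r$ goes back to Donoho and Stark [4]. For $k=q$, program (1) is an $\ell_1$-analysis program [5], whose theory mostly concerns a given frame and random measurements [6]. The optimal regularizers of [7] are chosen independently of the measurements. General parametric convex programs can represent any continuous map [8], but that gives neither the form (1) nor a size bound. Identifiability of unions of subspaces is studied in [9].

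Three classical ideas enter our proofs: guessing a set of clean coordinates [10], [11], weighting forecasts by their past errors [12], and random restrictions [13].

Section 2 fixes notation, Section 3 gives the results and the construction, Section 4 contains the proofs, and Section 5 concludes.

## 2 Notations and Preliminaries

### 2.1 Summary of Main Notations

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. A set used as a subscript selects entries of a vector or rows of a matrix. The letter $C$ denotes absolute constants that may change between occurrences. Throughout, $1\le h<m$ and $r\ge1$. The space of series with zero past is
$$\mathcal K=\{\mathbf z\in\mathbb R^m:\mathcal P_\Omega(\mathbf z)=0\}.$$

A pair $(A,k)$ *forecasts* a set $\Sigma$ if every $\mathbf y\in\Sigma$ is the unique solution of (1) with $\epsilon=0$. It *stably forecasts* $\Sigma$ if, for all $\mathbf y\in\Sigma$ and $\epsilon\ge0$, every solution obeys
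$$\|\mathbf x-\mathbf y\|_2\le(2+\sqrt{2k})\epsilon.$$
This has the same form as the noise bound of [2].

### 2.2 Convolution Matrix

The columns of $\mathcal A_k(\mathbf a)$ are the circular shifts of $\mathbf a$ by $0,\dots,k-1$ positions. Let $\mathcal F$ be the Discrete Fourier Transform, and put $B=\mathcal FA/\sqrt q$. Then
$$q^{-1/2}\mathcal F\mathcal A_k(A\mathbf x)=\operatorname{diag}(B\mathbf x)V,\qquad V=[e^{-2\pi\mathrm ijl/q}]_{0\le j<q,\;0\le l<k}. \tag{3}$$
Any $k$ rows of $V$ are linearly independent. Hence $\mathcal A_k(A\mathbf x)$ has rank $\min(k,\|B\mathbf x\|_0)$.

Call $Z\in\mathbb C^{n\times m}$ a *frame* if $\|Z\mathbf x\|_2=\|\mathbf x\|_2$ for all real $\mathbf x$.

**Lemma 2.1.** *Let $Z\in\mathbb C^{n\times m}$ be a frame, let $k\ge2n+1$, and let $q$ be a multiple of $k$. Define $A\in\mathbb R^{q\times m}$ by*
$$[A\mathbf x]_t=\sqrt{2/q}\;\operatorname{Re}\sum_{j=1}^n[Z\mathbf x]_je^{2\pi\mathrm ijt/k}.$$
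*Then $A$ is orthonormal and $\|\mathcal A_k(A\mathbf x)\|_*=\sqrt{2k}\,\|Z\mathbf x\|_1$.*

*Proof.* The frequencies $\pm1,\dots,\pm n$ are distinct modulo $k$, so $\|A\mathbf x\|_2=\|Z\mathbf x\|_2$. The convolution matrix consists of $q/k$ copies of a $k\times k$ circulant. Its singular values are therefore $\sqrt{k/2}\,|[Z\mathbf x]_j|$, each taken twice, and zeros. ∎

### 2.3 Load and Identifiability

Let $A_0\in\mathbb R^{q_0\times m}$ be orthonormal, for example the output of a learning algorithm of [2]. Put $B_0=\mathcal FA_0/\sqrt{q_0}$. The series that $A_0$ makes convolutionally low-rank form the set
$$\Sigma_r(A_0)=\{\mathbf y:\|B_0\mathbf y\|_0\le r\}.$$

**Definition 2.1.** The *load* of $(A_0,r)$ is
$$\lambda=r\max_j\sum_{i>m-h}|[B_0]_{ji}|^2.$$
The *identifiability constant* $\kappa_0\in[1,\infty]$ is the least number such that
$$\|\mathbf z\|_2\le\kappa_0\|(B_0\mathbf z)_{S^c}\|_2\quad\text{for all }\mathbf z\in\mathcal K\text{ and }|S|\le4r.$$

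The parameter $\mu$ in (2) is at least the $\ell_1$ norm of the circular autocorrelation of each column of $A_0$. Thus $|[B_0]_{ji}|^2\le\mu/q_0$, and (2) forces $\lambda<1/4$. For $A_0=\mathtt I$ we have $\lambda=rh/m$.

The constant $\kappa_0$ is finite exactly when $\mathcal K\cap\Sigma_{4r}(A_0)=\{0\}$. This is the usual sparse uniqueness condition, with $4r$ in place of $2r$. It follows from $\lambda<1/4$, but it also holds at arbitrarily large loads.

## 3 Analyses and Learning Methods

We call $(k,q)$ *admissible* for $A_0$ if $k\ge3q_0$ and $q$ is a multiple of $k$. This covers both ratios $k=q$ and $k=q/2$ used in [2]. Our lower bounds hold for all $k\le q$.

### 3.1 Recovery Conditions

The first theorem removes the restriction on coherence.

**Theorem 3.1 (Any Load).** *Suppose that $\kappa_0<\infty$, that $(k,q)$ is admissible for $A_0$, and that*
$$k\ge\kappa_0^2\,q_0^{C(1+\lambda)}\log^2k.$$
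*Then there is an orthonormal $A\in\mathbb R^{q\times m}$ such that $(A,k)$ stably forecasts $\Sigma_r(A_0)$.*

The exponent must grow linearly with the load, even when $\kappa_0$ is bounded by a fixed polynomial.

**Theorem 3.2 (Optimality).** *Let $s\ge200$ and $L\ge144s$ be integers, and let $m=L^2$ and $q_0=2m+1$. There are $h$, $r$ and an orthonormal $A_0\in\mathbb R^{q_0\times m}$ with $\lambda\le s$ and $\kappa_0\le q_0^{20}$ for which the following holds. If $A\in\mathbb R^{q\times m}$ is any matrix, orthonormal or not, and $(A,k)$ forecasts $\Sigma_r(A_0)$ for some $k\le q$, then*
$$q\ge q_0^{s/10}.$$

For the class $\Sigma_r(\mathtt I)$ studied in [1], the cost is exponential in $\lambda$ with a constant base.

**Theorem 3.3 (Maximum Horizon).**

1. *Let $r\le m/60$ and $h\le m/300$. If $(k,q)$ is admissible for $\mathtt I$ and $k\ge Cre^{Crh/m}\log^3k$, then $(A,k)$ stably forecasts $\Sigma_r(\mathtt I)$ for some orthonormal $A\in\mathbb R^{q\times m}$.*
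2. *Let $r\ge3$. If $A$ is orthonormal and $(A,k)$ forecasts $\Sigma_r(\mathtt I)$, then $h\le\frac{2m}{\pi r}\log(4km)$.*

Fix $\delta>0$, let $m$ be large, and let $3\le r\le m/60$. For admissible $(k,q)$ with $k\ge r^{1+\delta}$, the two parts show that the maximum horizon over all orthonormal transformations is
$$h_{\max}=\Theta_\delta\Big(\min\Big\{m,\;\frac mr\log k\Big\}\Big). \tag{4}$$
When $r\le m^{1-\delta}$, threefold overcompleteness already gains a factor of order $\log m$, up to the trivial limit $m$. Any polynomial overcompleteness improves on this by only a constant factor.

The gain depends on knowing where the missing entries are.

**Theorem 3.4 (Arbitrary Sampling).** *Let $r\ge2$ and let $\Phi$ be any norm on $\mathbb R^m$. Suppose that $\Phi(\mathbf y)\le\Phi(\mathbf y+\mathbf z)$ for all $\mathbf y\in\Sigma_r(\mathtt I)$ and all $\mathbf z$ supported on $h$ cyclically consecutive positions. Then $h\le35m/r$.*

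So no guarantee that is uniform over sampling sets, as those of [1] and [2] are, can reach (4). Also, the CNNM objective is invariant under circular shifts. CNNM itself is therefore limited to $h\le35m/r$ on $\Sigma_r(\mathtt I)$, even in pure forecasting.

**Theorem 3.5 (Model Combination).** *Let $\Sigma$ be a union of nonzero subspaces $\mathcal L_1,\dots,\mathcal L_N$ of $\mathbb R^m$. Some pair $(A,k)$ forecasts $\Sigma$ if and only if $\mathcal P_\Omega$ is injective on $\Sigma$. In that case*
$$\kappa_1=\max_{a,b}\ \sup_{0\ne\mathbf x\in\mathcal L_a+\mathcal L_b}\frac{\|\mathbf x\|_2}{\|\mathcal P_\Omega(\mathbf x)\|_2}$$
*is finite. If moreover $(k,q)$ is admissible for $\mathtt I$ and $k\ge C\kappa_1^2N^8(m+\log N)\log^2k$, then $(A,k)$ stably forecasts $\Sigma$ for some orthonormal $A\in\mathbb R^{q\times m}$.*

Already for $N=1$, an orthonormal $A$ needs $k\ge\kappa_1^2$, by inequality (12) below.

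### 3.2 Learning Methods

All the positive results come from one construction. Its input is a random linear forecaster $(E,Q)$. One should think of $E\mathbf x$ as the forecast error on $\mathbf x$, and of $Q\mathbf x$ as a residual computed from the past alone.

**Definition 3.1 (Committee).** Let $\Sigma=\bigcup_{a=1}^N\mathcal L_a$ be a union of subspaces. A *$(\gamma,\kappa)$-committee* for $\Sigma$ is a random pair $(E,Q)$ of real $m\times m$ matrices, taking finitely many values, such that:

- **(C0)** $E\mathbf z=\mathbf z$ and $Q\mathbf z=0$ for all $\mathbf z\in\mathcal K$.
- **(C1)** For each $a$, with probability at least $\gamma>0$, both $E$ and $Q$ vanish on $\mathcal L_a$.
- **(C2)** For each $\mathbf y\in\Sigma$, $\Pr(\|E\mathbf y\|_2>\|Q\mathbf y\|_2)\le10^{-6}\gamma^2$.
- **(C3)** $\|\mathbb E(E^TE+Q^TQ)\|\le\kappa^2$, and always $\|E\|_F^2+\|Q\|_F^2\le\kappa^2m$.

A member of a committee need only be right rarely, provided that its residual almost always reveals when it is wrong. Note that (C0) and (C3) give $\kappa\ge1$.

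**Algorithm 1: Constructing the Transform Matrix from a Committee**

*Input:* $A_0$, $r$, a $(\gamma,\kappa)$-committee, and admissible $(k,q)$.

1. Form a frame $\bar B$ from rows $0,\dots,\lfloor q_0/2\rfloor$ of $B_0$, multiplying row $j$ by $\sqrt2$ if $0<j<q_0/2$.
2. Set $n=\lfloor k/7\rfloor$, $n_1=\lceil\gamma n/2\rceil$, $\eta=\gamma/800$ and $\alpha=4\sqrt r/n_1$.
3. For $i=1,\dots,n$, independently draw $(E_i,Q_i)$ and standard Gaussian vectors $\mathbf g_i,\mathbf g_i'$. Let $P$ and $W$ have rows $\mathbf g_i^TE_i$ and $\mathbf g_i'^TQ_i$.
4. Set $H=\alpha^2(P^TP+\eta^{-6}W^TW)$. Report failure if $\|H\|>9/25$.
5. Return the matrix $A$ that Lemma 2.1 associates with
$$Z=\begin{bmatrix}\tfrac45\bar B\\ \alpha(P+\mathrm i\eta^{-3}W)\\ \bar B\,(\tfrac9{25}\mathtt I-H)^{1/2}\end{bmatrix}.$$

The first block keeps the learnt representation, the second holds the forecasters, and the third makes $Z$ a frame.

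**Theorem 3.6.** *Let $\Sigma\subseteq\Sigma_r(A_0)$ be a union of $N$ subspaces with a $(\gamma,\kappa)$-committee. Suppose that $(k,q)$ is admissible for $A_0$ and*
$$k\ge C\kappa^2\gamma^{-8}(r+\log N)\log^2k. \tag{5}$$
*Then, with probability at least $0.9$, Algorithm 1 returns an orthonormal $A$ such that $(A,k)$ stably forecasts $\Sigma$.*

### 3.3 Discussions

**On Dictionary Models.** It is pointed out in [2] that data with a sparse expansion in an overcomplete dictionary need not have a sparse transform. Theorem 3.5 avoids this obstacle. The combinations of $t$ out of $n$ atoms, or training samples, form $\binom nt$ subspaces, and they can be forecast whenever they are identifiable. Likewise, a large enough transformation forecasts $\Sigma_r(\mathtt I)$ from only $m-h=2r$ observations, because Vandermonde matrices are nonsingular.

**On Scope.** The constants in our proofs are large, and we make no claim of empirical improvement. The results assume that the target lies in or near the learnt model. They do not address covariate shift. We have not determined the leading constant in (4), or the order of $h_{\max}$ when $k=r^{1+o(1)}$.

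## 4 Mathematical Proofs

We use the following published facts.

- **(F1)** [15, Thm. 5.1] Independent positive semidefinite $m\times m$ matrices satisfy
$$\mathbb E\Big\|\sum X_i\Big\|\le2\Big\|\sum\mathbb EX_i\Big\|+C\log(2m)\,\mathbb E\max_i\|X_i\|.$$
- **(F2)** [16] Let $X_i$ be independent positive semidefinite $a\times a$ matrices of norm at most $\nu$, and let $\zeta$ be the least eigenvalue of $\sum\mathbb EX_i$. The least eigenvalue of $\sum X_i$ exceeds $\zeta/2$, except with probability $ae^{-\zeta/(8\nu)}$.
- **(F3)** [17], [18, Lemma 2.1] Let $D$ be a subset of the unit ball, let $w=\mathbb E\sup_{\mathbf z\in D}|\langle\mathbf g,\mathbf z\rangle|$, and let $G$ be a standard Gaussian matrix with $n$ rows. Except with probability $3e^{-u^2/2}$, every $\mathbf z\in D$ obeys
$$\|G\mathbf z\|_2\le\sqrt n+w+u,\qquad\|G\mathbf z\|_1\ge n\sqrt{2/\pi}\,\|\mathbf z\|_2-\sqrt n(4w+u).$$
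- **(F4)** [19] Any $n$ real polynomials of degree at most 2 in at most $d$ variables have at most $(Cn)^d$ sign patterns, with zero counted as a sign.
- **(F5)** [20, Thm. 12.5] Suppose that a family of events cuts at most $K$ subsets out of any $n$ points. On $n$ independent, identically distributed samples, all empirical frequencies are within $\delta$ of their probabilities, except with probability $8Ke^{-n\delta^2/32}$.

### 4.1 Proof of Theorem 3.6

Let $G$ have rows $\mathbf g_i^T$. By (C0), $P\mathbf z=G\mathbf z$ and $W\mathbf z=0$ on $\mathcal K$. Define
$$\|\mathbf z\|_D=\max\big(\|\mathbf z\|_2,\ \|\bar B\mathbf z\|_1/\sqrt r\big).$$
By (5), $k$ is large. So $\bar B$ has at most $2n$ rows, and $Z$ has at most $q_0+2+n\le(k-1)/2$ rows.

#### 4.1.1 Four Random Estimates

We show that each of the following fails with probability at most $0.025$, once the constant in (5) is large enough.

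**(a)** *$\|P^TP+W^TW\|\le C_1\kappa^2n\log^2k$, for an absolute constant $C_1$.*

The matrix is a sum of $n$ independent terms $X_i$, with $\|\mathbb EX_i\|\le\kappa^2$. Given $(E_i,Q_i)$, the trace of $X_i$ is a nonnegative Gaussian quadratic form of mean at most $\kappa^2m$. Jensen's inequality gives $\mathbb E\exp(\operatorname{tr}X_i/(4\kappa^2m))\le\sqrt2$. Hence $\mathbb E\max_i\|X_i\|\le4\kappa^2m\log(2n)$. Since $m\le3n$, the claim follows from (F1) and Markov's inequality.

**(b)** *$\|G\mathbf z\|_2\le2\sqrt n\,\|\mathbf z\|_D$ for all $\mathbf z$.*

We have $\langle\mathbf g,\mathbf z\rangle=\operatorname{Re}\langle\bar B\mathbf g,\bar B\mathbf z\rangle$. So the unit ball of $\|\cdot\|_D$ has $w\le\sqrt r\,\mathbb E\|\bar B\mathbf g\|_\infty\le C\sqrt{r\log k}$. Apply (F3).

**(c)** *For each $a$ there is a set $I_a$ of $n_1$ indices $i$ such that $E_i$ and $Q_i$ vanish on $\mathcal L_a$, and*
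$$\|G_{I_a}\mathbf z\|_1\ge n_1\big(\tfrac34\|\mathbf z\|_2-\tfrac1{400}\|\mathbf z\|_D\big)\quad\text{for all }\mathbf z.$$

By (C1) and Chernoff's bound, there are enough such indices for every $a$, except with probability $Ne^{-\gamma n/8}$. Take the first $n_1$ of them. This choice is independent of $G$. Apply (F3) to each $G_{I_a}$ with $u^2=2\log(300N)$.

**(d)** *Call $i$ open at $\mathbf y$ if $|[P\mathbf y]_i|>\eta^{-2}|[W\mathbf y]_i|$. At every $\mathbf y\in\Sigma$, at most $3\eta^2n$ indices are open.*

Given $(E_i,Q_i)$, the numbers $[P\mathbf y]_i$ and $[W\mathbf y]_i$ are independent centered Gaussians with standard deviations $\|E_i\mathbf y\|_2$ and $\|Q_i\mathbf y\|_2$. By (C2), $i$ is open with probability at most
$$10^{-6}\gamma^2+\tfrac2\pi\arctan(\eta^2)\le2\eta^2.$$
The vectors in $B_0\mathcal L_a$ have a common support of size at most $r$, so $\dim\mathcal L_a\le2r$. By (F4), we may use (F5) with $K=N(Cn)^{2r}$ and $\delta=\eta^2$.

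#### 4.1.2 Growth of the Objective

Assume (a)–(d). Since $\alpha\le8\sqrt r/(\gamma n)$, estimate (a) and (5) give
$$\|H\|\le C\kappa^2\gamma^{-8}r\log^2k/n\le9/25.$$
For real $\mathbf x$, the middle block of $Z\mathbf x$ has squared norm $\mathbf x^TH\mathbf x$. Hence $Z$ is a frame.

Fix $\mathbf y\in\mathcal L_a$ and $\mathbf z\in\mathcal K$. We bound $\|Z(\mathbf y+\mathbf z)\|_1-\|Z\mathbf y\|_1$ from below, one block at a time.

*First block.* Since $\bar B\mathbf y$ is $r$-sparse, this block contributes at least
$$\tfrac45\|\bar B\mathbf z\|_1-\tfrac85\sqrt r\,\|\mathbf z\|_2. \tag{6}$$

*Second block.* Let $\zeta_i=[P\mathbf y]_i+\mathrm i\eta^{-3}[W\mathbf y]_i$. Put $\phi_i=|\operatorname{Re}\zeta_i|/|\zeta_i|$, with $\phi_i=0$ if $\zeta_i=0$. Adding $\mathbf z$ changes $\zeta_i$ by the real number $[G\mathbf z]_i$.

For $i\in I_a$ we have $\zeta_i=0$, so the modulus grows by $|[G\mathbf z]_i|$. For every other $i$, convexity shows that it drops by at most $\phi_i|[G\mathbf z]_i|$. Unless $i$ is open, $\phi_i\le\eta$. Thus $\|\phi\|_2\le2\eta\sqrt n$ by (d). By (b), the total drop is at most $4\eta n\|\mathbf z\|_D\le n_1\|\mathbf z\|_D/100$. With (c) and $\alpha n_1=4\sqrt r$, the block contributes at least
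$$3\sqrt r\,\|\mathbf z\|_2-\tfrac1{20}\sqrt r\,\|\mathbf z\|_D. \tag{7}$$

*Third block.* For $0\le x\le9/25$ we have $|\sqrt{9/25-x}-3/5|\le5x/3$. Hence this block drops by at most
$$\tfrac35\|\bar B\mathbf z\|_1+\tfrac53\sqrt{2n}\,\|H\mathbf z\|_2.$$
Here $H\mathbf z=\alpha^2P^TG\mathbf z$. By (a) and (b), the second term is at most $C\kappa\gamma^{-2}r n^{-1/2}\log k\,\|\mathbf z\|_D$. By (5), the block therefore contributes at least
$$-\tfrac35\|\bar B\mathbf z\|_1-\tfrac1{20}\sqrt r\,\|\mathbf z\|_D. \tag{8}$$

Add (6)–(8), and use $\sqrt r\|\mathbf z\|_D\le\sqrt r\|\mathbf z\|_2+\|\bar B\mathbf z\|_1$. This gives
$$\|Z(\mathbf y+\mathbf z)\|_1\ge\|Z\mathbf y\|_1+\sqrt r\,\|\mathbf z\|_2. \tag{9}$$

Finally, let $\mathbf x$ solve (1). Write $\mathbf x=\mathbf y+\mathbf z+\mathbf e$, where $\mathbf e=\mathcal P_\Omega(\mathbf x-\mathbf y)$ has norm at most $2\epsilon$. Since $\mathbf y$ is feasible, Lemma 2.1 gives $\|Z\mathbf x\|_1\le\|Z\mathbf y\|_1$. Then (9) yields $\sqrt r\|\mathbf z\|_2\le\|Z\mathbf e\|_1\le\sqrt{2k}\,\epsilon$. ∎

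### 4.2 Proof of Theorem 3.1

#### 4.2.1 Committees from Random Frequencies

Each member will guess a set $R$ of frequencies at which $B_0\mathbf y$ vanishes. Fix $0<\rho\le1$ and $\Lambda\ge1$, and write $\|\mathbf x\|_R=\rho^{-1/2}\|(B_0\mathbf x)_R\|_2$. Call $R$ *rich* if $\|\mathbf z\|_2\le\Lambda\|\mathbf z\|_R$ for all $\mathbf z\in\mathcal K$.

The set $\Sigma_r(A_0)$ is the union of at most $q_0^r$ subspaces $\mathcal L_T=\{\mathbf y:\operatorname{supp}(B_0\mathbf y)\subseteq T\}$ with $|T|=r$.

**Lemma 4.1.** *Let $R$ be a random set with $\Pr(j\in R)\le\rho$ for all $j$, and with $\|(B_0)_R\|_F^2\le\rho m$ always. Suppose that, whenever $|T|=r$,*
$$\Pr(R\cap T=\emptyset)\ge2\gamma,\qquad\Pr(R\setminus T\text{ is not rich})\le10^{-6}\gamma^2.$$
*Then $\Sigma_r(A_0)$ has a $(\gamma,2\Lambda)$-committee.*

*Proof.* If $R$ is rich, let $E\mathbf x$ be the unique minimizer of $\|\mathbf x-\mathbf z\|_R$ over $\mathbf z\in\mathcal K$. Choose $Q$ with $\|Q\mathbf x\|_2=\Lambda\|\mathbf x-E\mathbf x\|_R$. If $R$ is not rich, take $E=\mathtt I$ and $Q=0$. Then (C0) holds.

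By Pythagoras, $\|E\mathbf x\|_2^2+\|Q\mathbf x\|_2^2\le\Lambda^2\|\mathbf x\|_R^2+\|\mathbf x\|_2^2$ in both cases. This gives (C3).

Let $\mathbf y\in\mathcal L_T$, and suppose that $R\setminus T$ is rich. Then
$$\|Q\mathbf y\|_2\ge\Lambda\|\mathbf y-E\mathbf y\|_{R\setminus T}=\Lambda\|E\mathbf y\|_{R\setminus T}\ge\|E\mathbf y\|_2,$$
which gives (C2). If also $R\cap T=\emptyset$, then $\|\mathbf y\|_R=0$, so $E\mathbf y=Q\mathbf y=0$. This gives (C1). ∎

#### 4.2.2 Sampling in Two Stages

Since $\kappa_0<\infty$, we have $4r<q_0$. For a large constant $C_2$, set
$$\bar\lambda=1+\lambda,\quad d=\lceil300\bar\lambda\rceil,\quad n_0=\Big\lceil\frac{C_2\bar\lambda q_0\log q_0}{r}\Big\rceil,\quad\sigma=\frac{n_0}{q_0},\quad\beta=\Big(1-\frac r{q_0}\Big)^{n_0}.$$
Then $e^{-2\sigma r}\le\beta\le e^{-\sigma r}$. Let $R$ consist of $n_0$ independent uniform draws followed by $3n_0$ more. Take $\rho=1$, $\gamma=\beta^4/2$ and $\Lambda=5\kappa_0q_0$. Fix $T$. Then $\Pr(R\cap T=\emptyset)=2\gamma$, and it remains to study richness.

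*First stage.* Let $X_j$ be the real symmetric operator on $\mathcal K$ with $\mathbf z^TX_j\mathbf z=|[B_0\mathbf z]_j|^2$. Then $\sum_jX_j=\mathtt I$ and $\operatorname{tr}X_j\le\nu:=\bar\lambda/r$. Let $X$ be the sum of $X_j$ over the first-stage draws outside $T$, counted with multiplicity. Let $\mathcal W$ be the span of its eigenvectors with eigenvalue at most $\sigma/4$. We claim that $\dim\mathcal W<d$, except with probability $q_0^d\beta^9$.

This is trivial if $d>h$. Otherwise, use the additive compound
$$X^{[d]}(\mathbf v_1\wedge\dots\wedge\mathbf v_d)=\sum_i\mathbf v_1\wedge\dots\wedge X\mathbf v_i\wedge\dots\wedge\mathbf v_d.$$
It depends linearly on $X$, and its eigenvalues are the sums of $d$ eigenvalues of $X$. (Chernoff bounds for such sums also appear in [21].) In particular, $\|X_j^{[d]}\|\le\nu$.

Since $\mathbb EX=\sigma(\mathtt I-\sum_{j\in T}X_j)$, the least eigenvalue of $\mathbb EX^{[d]}$ is at least $\sigma(d-\bar\lambda)\ge\sigma d/2$. By (F2), the $d$ smallest eigenvalues of $X$ sum to more than $\sigma d/4$, except with probability
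$$h^de^{-\sigma d/(16\nu)}\le q_0^de^{-18\sigma r}\le q_0^d\beta^9.$$
This proves the claim.

*Second stage.* Condition on a first stage with $\dim\mathcal W<d$, and put $\theta=1/(\kappa_0\sqrt{q_0})$. For a unit vector $\mathbf w\in\mathcal W$, consider the set
$$\{j\notin T:|[B_0\mathbf w]_j|\ge\theta\}.$$
It has more than $3r$ elements, since otherwise its union with $T$ would violate the definition of $\kappa_0$. By (F4), there are at most $(Cq_0)^d$ such sets. The second stage misses a given one with probability at most $(1-3r/q_0)^{3n_0}\le\beta^9$.

So $\dim\mathcal W<d$ and $R$ meets all these sets, except with probability $2(Cq_0)^d\beta^9$. Since $\beta\le q_0^{-C_2\bar\lambda}$, this is at most $10^{-6}\gamma^2$ when $C_2$ is large.

*Richness.* On this event, let $\mathbf z\in\mathcal K$ and $\delta=\|\mathbf z\|_{R\setminus T}$. Write $\mathbf z=\mathbf w+\mathbf w'$ with $\mathbf w\in\mathcal W$ and $\mathbf w'\perp\mathcal W$. From
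$$(\sigma/4)\|\mathbf w'\|_2^2\le\mathbf z^TX\mathbf z\le n_0\delta^2$$
we get $\|\mathbf w'\|_2\le2\sqrt{q_0}\,\delta$. Also,
$$\theta\|\mathbf w\|_2\le\|\mathbf w\|_{R\setminus T}\le\delta+\|\mathbf w'\|_2\le3\sqrt{q_0}\,\delta.$$
Hence $\|\mathbf z\|_2\le5\kappa_0q_0\delta$, and $R\setminus T$ is rich.

Lemma 4.1 now gives a committee with $\kappa=10\kappa_0q_0$ and $\gamma\ge q_0^{-C\bar\lambda}$. Theorem 3.6 completes the proof. ∎

### 4.3 Proof of Theorem 3.2

#### 4.3.1 The Instance

We need an elementary estimate. Let $X=X_0+\xi G$ be an $a\times b$ matrix, with $a\ge2b$, $X_0$ fixed and $G$ standard Gaussian. Then, for $0<\delta\le1$,
$$\Pr\big(\sigma_{\min}(X)\le\xi\delta/\sqrt b\big)\le b\,\delta^{b+1}. \tag{10}$$
Indeed, on this event some column is within $\xi\delta$ of the span of the others. Given the other columns, that distance is $\xi$ times the norm of a shifted standard Gaussian vector of dimension at least $b+1$.

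Let $d=\lceil\sqrt{8s}\rceil$. Then $2d+1\le s/2$ and $4d\le\sqrt L$. Take $U=G/L\in\mathbb R^{L\times d}$, and use (10) with $\delta=L^{-3}$ and a union bound. This gives a matrix $U$ with $\|U\|\le1$ in which any $2d$ rows have least singular value at least $L^{-5}$.

Let $I_0=\{1,\dots,2d\}$, and define $\Pi\mathbf c=\mathbf c-UU_{I_0}^{+}\mathbf c_{I_0}$, where $+$ denotes the pseudoinverse. Then $\Pi U=0$, $\|\Pi\|\le2L^5$, and the rows of $\Pi$ are $(s/2)$-sparse. Since $\mathbf c-\Pi\mathbf c$ lies in the range of $U$,
$$\|\mathbf c\|_2\le2L^5\big(\|\mathbf c_I\|_2+\|\Pi\mathbf c\|_2\big)\quad\text{for all }\mathbf c\in\mathbb C^L\text{ and }|I|=2d.$$

Identify $\mathbb R^m$ with the $L\times L$ arrays. Let $\mathcal Y$ be the family of $2m$ arrays that carry a row of $\Pi$ in one row or one column and are zero elsewhere.

Suppose that $\mathbf b\in\mathbb C^m$ has more than $4dL$ zeros. Then at least $2d$ of its columns have at least $2d$ zeros each. Apply the last inequality to these columns. Then apply it to every row, with $I$ indexing $2d$ of these columns. This gives
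$$\|\mathbf b\|_2\le L^{12}\sum_{\mathbf y\in\mathcal Y}|\mathbf b^T\mathbf y|. \tag{11}$$

The $d^2\times m$ matrix $M_0=(U\otimes U)^T$ annihilates $\mathcal Y$, and its singular values lie in $[L^{-10},1]$. Let $M=M_0+L^{-35}G'$, with $G'$ standard Gaussian. Use (10) with $\delta=m^{-2}$ and a union bound. We can then fix $G'$ so that $\|G'\|\le L^2$ and any $4s$ columns of $M$ have least singular value at least $L^{-40}$. The singular values of $M$ lie in $[L^{-11},2]$. It follows that:

- **(i)** every $\mathbf y\in\mathcal Y$ is within $2L^{-17}$ of $\ker M$;
- **(ii)** $\|\mathbf z\|_2\le3L^{40}\|\mathbf z_{S^c}\|_2$ for all $\mathbf z\in\ker M$ and $|S|\le4s$.

Set $h=m-d^2$ and $r=2s$. Choose an orthogonal matrix $O$ with $O\mathcal K=\ker M$. Obtain $A_0$ from Lemma 2.1 with $Z=O$ and $k=q=q_0$. The entries of $B_0\mathbf x$ have moduli $|[O\mathbf x]_j|/\sqrt2$, each occurring twice, and one zero. Hence $\lambda\le s$ and
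$$\Sigma_r(A_0)=\{\mathbf y:\|O\mathbf y\|_0\le s\}.$$
The $8s$ largest entries of $B_0\mathbf x$ correspond to the $4s$ largest entries of $O\mathbf x$. So (ii) gives $\kappa_0\le3m^{20}\le q_0^{20}$.

#### 4.3.2 Random Restriction

Suppose that $(A,k)$ forecasts this set and that $q<q_0^{s/10}$. Replace $A$ by $AO^T$. In the notation of (3), put $X(\mathbf x)=\operatorname{diag}(B\mathbf x)V$ and $\Phi(\mathbf x)=\|X(\mathbf x)\|_*$. Then
$$\Phi(\mathbf y)<\Phi(\mathbf y+\mathbf z)\quad\text{for all $s$-sparse }\mathbf y\text{ and all }0\ne\mathbf z\in\ker M. \tag{$*$}$$

Call a row of $B$ *dense* if it has at most $4dL$ zeros. A dense row vanishes at $\lfloor s/2\rfloor$ independent uniform coordinates with probability at most
$$(4d/L)^{\lfloor s/2\rfloor}\le m^{-s/9}\le q_0^{-s/10}.$$
So some set of at most $s/2$ coordinates meets the support of every dense row. Let $\mathbf y_0$ be a generic vector supported on this set, and let $S=\operatorname{supp}(B\mathbf y_0)$. No row outside $S$ is dense, so all of those rows satisfy (11).

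Define
$$\Delta_u(\mathbf x)=\Phi(\mathbf y_0+u\mathbf x)+\Phi(\mathbf y_0-u\mathbf x)-2\Phi(\mathbf y_0).$$
By $(*)$, we have $\Delta_u(\mathbf y)\le\Delta_u(\mathbf y+\mathbf z)$ for all $(s/2)$-sparse $\mathbf y$ and all $\mathbf z\in\ker M$. We examine this inequality to first and second order in $u$.

*First order.* Suppose that $|S|<k$. Then the column space of $X(\mathbf y_0)$ is the coordinate space of $S$, and its kernel is $\ker V_S$. Let $\Pi_0$ be the orthogonal projection onto this kernel. By the subdifferential formula for the nuclear norm [22], the symmetric part of the directional derivative is the nuclear norm of the perturbation compressed to the two null spaces. That is,
$$c(\mathbf x):=\lim_{u\downarrow0}\frac{\Delta_u(\mathbf x)}{2u}=\big\|\operatorname{diag}(B_{S^c}\mathbf x)\,V_{S^c}\Pi_0\big\|_*.$$
The right side is a seminorm of $B_{S^c}\mathbf x$ that is monotone in the moduli of the entries. So (11) gives
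$$c(\mathbf x)\le L^{12}\|\mathbf x\|_2\sum_{\mathbf y\in\mathcal Y}c(\mathbf y)\quad\text{for all }\mathbf x.$$
Each $\mathbf y\in\mathcal Y$ obeys $c(\mathbf y)\le c(\mathbf y+\mathbf z)$ for all $\mathbf z\in\ker M$. With (i), this yields
$$\sum_{\mathbf y\in\mathcal Y}c(\mathbf y)\le2m\cdot L^{12}\cdot2L^{-17}\sum_{\mathbf y\in\mathcal Y}c(\mathbf y)=4L^{-3}\sum_{\mathbf y\in\mathcal Y}c(\mathbf y).$$
The sum must be zero, and so $c$ vanishes identically. Every row of $V_{S^c}\Pi_0$ is nonzero, because any $|S|+1\le k$ rows of $V$ are independent. Therefore $B_{S^c}=0$, and we delete these rows from $X$.

*Second order.* Whether $|S|<k$ or $|S|\ge k$, the matrix $X(\mathbf y_0)$ now has full rank. It is nonempty by $(*)$. The nuclear norm is smooth near it, with gradient equal to the polar factor.

Let $\Gamma$ be the Hessian of $\Phi$ at $\mathbf y_0$. For each standard basis vector $\mathbf e_i$, the function $\mathbf z\mapsto(\mathbf e_i+\mathbf z)^T\Gamma(\mathbf e_i+\mathbf z)$ on $\ker M$ is minimized at $0$. Hence $\Gamma\mathbf z=0$ on $\ker M$.

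Fix $0\ne\mathbf z\in\ker M$. Transposing if necessary, write the polar decomposition $X(\mathbf y_0+u\mathbf z)=O_uY_u$, with $Y_u$ positive definite for small $|u|$. The Hessian of the nuclear norm is positive semidefinite, and its quadratic form vanishes at $X(\mathbf z)$. So it annihilates $X(\mathbf z)$, which means that $\dot O_0=0$.

Differentiating the decomposition gives $X(\mathbf z)=O_0\dot Y_0$. For small $|u|$, it follows that
$$\Phi(\mathbf y_0+u\mathbf z)=\|O_0(Y_0+u\dot Y_0)\|_*=\operatorname{tr}Y_0+u\operatorname{tr}\dot Y_0.$$
An affine function has no strict minimum at $0$. This contradicts $(*)$. ∎

### 4.4 Proof of Theorem 3.3

#### 4.4.1 Achievability

We use Lemma 4.1 with $A_0=\mathtt I$. Set
$$\ell=\lfloor m/(300h)\rfloor,\qquad\rho=1/\ell,\qquad\tau=r/\ell\le600rh/m,\qquad d=\lceil5\tau\rceil+8.$$
Then $8d\ell\le40r+72\ell\le m$. We can therefore split the frequencies $0,\dots,m-1$ into consecutive *blocks*, each made of $8d$ consecutive *cells* whose sizes lie between $\ell$ and $2\ell$.

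Independently in each block, select $4d$ cells uniformly. Let $R$ contain one independent uniform point from each selected cell. Then $\Pr(j\in R)\le\rho$ and $|R|\le\rho m$.

*Missing $T$.* Call a cell heavy if more than half of it lies in $T$. There are at most $2\tau\le2d$ heavy cells. Since $(4d-i)/(8d-i)\ge1/3$ for $i\le2d$, none is selected with probability at least $3^{-2\tau}$.

If a fraction $x\le1/2$ of a selected cell lies in $T$, its point misses $T$ with probability $1-x\ge4^{-x}$. These fractions sum to at most $\tau$. Hence
$$\Pr(R\cap T=\emptyset)\ge36^{-\tau}=:2\gamma.$$
Conditioning on the selected cells also gives $\mathbb Ee^{|R\cap T|}\le e^{2\tau}$. So
$$\Pr(|R\cap T|\ge2d)\le e^{-8\tau-16}\le10^{-6}\gamma^2.$$

*Richness.* Suppose that $|R\cap T|<2d$. Then $R\setminus T$ meets at least $2d$ cells of each block. Taking every second point gives nodes $s_1<\dots<s_d$ in that block, with gaps at least $\ell$.

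For $\mathbf z\in\mathcal K$ and $t_0=m-\lfloor h/2\rfloor$, define
$$f(s)=m^{-1/2}\sum_{t>m-h}z_te^{-2\pi\mathrm i(t-t_0)s/m},\qquad s\in[0,m].$$
At integers, $|f(j)|=|[B_0\mathbf z]_j|$. Since $|t-t_0|\le h/2$, Parseval's identity gives
$$\|f\|_{L^2}=\|\mathbf z\|_2,\qquad\|f^{(d)}\|_{L^2}\le(\pi h/m)^d\|\mathbf z\|_2.$$

Regard the blocks as real intervals that partition $[0,m)$. Each such interval $J$ has length at most $D=16d\ell$. Let $p$ be the polynomial of degree less than $d$ that interpolates $f$ at the nodes of $J$. Lagrange's formula gives
$$\sup_J|p|\le\max_i|f(s_i)|\sum_{i=1}^d\frac{(D/\ell)^{d-1}}{(i-1)!\,(d-i)!}\le e^{32d}\max_i|f(s_i)|.$$
The remainder $g=f-p$ vanishes at the nodes. In terms of divided differences,
$$g(s)=\prod_{i<d}(s-s_i)\cdot\big(g[s_1,\dots,s_{d-1},s]-g[s_1,\dots,s_d]\big).$$
By the Hermite–Genocchi formula, each divided difference is $1/(d-1)!$ times a weighted average of $g^{(d-1)}$ over $J$. Two such averages differ by at most $\int_J|f^{(d)}|$. Hence
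$$\|g\|_{L^2(J)}\le\frac{D^d}{(d-1)!}\,\|f^{(d)}\|_{L^2(J)}.$$
Moreover,
$$\frac{(\pi hD/m)^d}{(d-1)!}\le d\Big(\frac{16\pi e}{300}\Big)^d\le d\,2^{-d}\le\frac12.$$
Summing squares over the blocks and using the triangle inequality, we get
$$\|\mathbf z\|_2\le\sqrt D\,e^{32d}\|(B_0\mathbf z)_{R\setminus T}\|_2+\tfrac12\|\mathbf z\|_2.$$
So $R\setminus T$ is rich, with $\Lambda=8\sqrt d\,e^{32d}$.

Lemma 4.1 gives a committee with $\kappa^2\gamma^{-8}\le Ce^{Crh/m}$. Since $\log N\le r\log k$, part 1 follows from Theorem 3.6.

#### 4.4.2 Converse

For orthonormal $A$, the matrix $\mathcal A_k(A\mathbf x)$ has Frobenius norm $\sqrt k\|\mathbf x\|_2$ and rank at most $k$. Its nuclear norm thus lies between $\sqrt k\|\mathbf x\|_2$ and $k\|\mathbf x\|_2$. Since $\mathcal P_\Omega(\mathbf y)$ is feasible, every series that is forecast exactly obeys
$$\|\mathbf y\|_2\le\sqrt k\,\|\mathcal P_\Omega(\mathbf y)\|_2. \tag{12}$$

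It is known that series with few frequencies can be exponentially concentrated [14]. We use the Dolph–Chebyshev window [23]. Let $d=\lfloor(r-1)/2\rfloor\ge r/4$, let $\mathrm{Ch}_{2d}$ be the Chebyshev polynomial of degree $2d$, and put
$$y_t=\mathrm{Ch}_{2d}\left(\frac{\cos(\pi(t-t_0)/m)}{\cos(\pi h/(2m))}\right).$$
This series has at most $2d+1\le r$ frequencies, and $|y_t|\le1$ on $\Omega$. Since $\sec x\ge\cosh x$ on $[0,\pi/2)$, we have $y_{t_0}\ge\frac12e^{\pi dh/m}$. Now (12) gives $4km\ge e^{\pi rh/(2m)}$, which is part 2. ∎

### 4.5 Proof of Theorem 3.4

We symmetrize over shifts in time and frequency, in the spirit of [24]. Let $\theta_t=2\pi t/m$. For a continuous, real, $2\pi$-periodic function $f$, define
$$\Psi(f)=\sup_{\tau,\varphi\in\mathbb R,\ b\in\mathbb Z}\Phi\Big(\big[f(\theta_t-\tau)\cos(b\theta_t+\varphi)\big]_{t=1}^m\Big).$$
This is a translation-invariant seminorm, continuous in the uniform norm. By the product formula for cosines, multiplying $f$ by $\cos(b\theta)$ with $b\in\mathbb Z$ does not increase it. Let
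$$K_j(\theta)=\frac{\sin^2(j\theta/2)}{\sin^2(\theta/2)}=\sum_{|l|<j}(j-|l|)e^{\mathrm il\theta},\qquad d=\Big\lfloor\frac{r+2}4\Big\rfloor\ge\frac r5.$$

First we compare $K_j$ with $K_d$. The Fourier coefficients of $d^{-1}K_d(\theta)\sum_{|l|\le\lceil j/d\rceil}\cos(ld\theta)$ equal 1 on $[-j,j]$. Convolving this function with $K_j$ therefore returns $K_j$. Since $K_j$ is nonnegative with mean $j$,
$$\Psi(K_j)\le\frac jd\Big(\frac{2j}d+3\Big)\Psi(K_d). \tag{13}$$

Next, let $\psi(\theta)=\cos(m\theta/h)$ for $|\theta|\le\pi h/(2m)$, and let $\psi=0$ elsewhere on the circle. Let $\chi$ be its autocorrelation, normalized by $\chi(0)=1$. Its Fourier coefficients are nonnegative. So $\chi(\theta)=\mathbb E\cos(J\theta)$ for a random integer $J\ge0$, with
$$\mathbb EJ^2=\|\psi'\|_{L^2}^2/\|\psi\|_{L^2}^2=(m/h)^2.$$

Any translate of $\chi$ is nonzero at no more than $h$ cyclically consecutive points $\theta_t$. The vectors that define $\Psi(K_d)$ have at most $2(2d-1)\le r$ frequencies. The hypothesis therefore gives $\Psi(K_d)\le\Psi((1-\chi)K_d)$. We also have the identity
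$$(1-\chi)K_d=(1-\cos d\theta)\,\mathbb EK_J.$$
Hence $\Psi(K_d)\le2\,\mathbb E\Psi(K_J)$.

Since $\Psi(K_d)>0$, inequality (13) yields $1\le4x^2+6x$ for $x=m/(hd)$. Thus $x>1/7$, and $h<7m/d\le35m/r$. ∎

### 4.6 Proof of Theorem 3.5

Two series with the same past give the same program (1), so injectivity is necessary.

Conversely, injectivity on $\Sigma$ means that each $\mathcal L_a+\mathcal L_b$ meets $\mathcal K$ only in $0$. Hence $\kappa_1<\infty$. Let $J_b\mathbf x$ be the element of $\mathcal L_b$ that best fits the past of $\mathbf x$ in least squares. Draw $b$ uniformly from $\{1,\dots,N\}$, and set
$$E=\mathtt I-J_b,\qquad Q=\kappa_1\mathcal P_\Omega E.$$
Then (C0) holds, and (C1) holds with $\gamma=1/N$. For $\mathbf y\in\mathcal L_a$ we have $E\mathbf y\in\mathcal L_a+\mathcal L_b$. So $\|E\mathbf y\|_2\le\|Q\mathbf y\|_2$ always, which gives (C2). Finally, $\|E\|\le2\kappa_1$ and $\|Q\|\le\kappa_1$, which give (C3) with $\kappa=3\kappa_1$. Apply Theorem 3.6 with $A_0=\mathtt I$ and $r=m$. ∎

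## 5 Conclusion

The coherence condition is not a limit on what LbCNNM can forecast. Under an identifiability condition, overcompleteness compensates for any load $\lambda$, and the worst-case cost for large loads is a polynomial of degree $\Theta(\lambda)$. For convolutionally low-rank series, the best horizon has order $\min\{m,(m/r)\log k\}$, whereas arbitrary sampling allows only order $m/r$. The useful transformations encode linear forecasters together with their residuals on the past. Whether training can find such transformations with practical constants remains open.
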